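# LIMITS OF BOUNDED-DEPTH FORMULAS FOR CHANNEL CAPACITY UNDER A GENERALIZED INFORMATION MEASURE

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Tal and Teboulle bounded the Shannon and Burbea–Rao capacities of a finite channel by a formula with three nested sums and maxima. We determine how far such a bound can be improved, in the worst case over channels with at most $m$ inputs. The formulas considered may use arbitrary functions, but they ignore the labels of the letters, carry one input index and one output index at a time, and have nesting depth $d$. For the Shannon capacity and fixed $d\ge2$, the least additive error is $(1+o(1))(\log m)/\lceil d/2\rceil$. Depth of order $\log m/\log\log m$ is necessary and sufficient for any fixed additive accuracy. For the Burbea–Rao capacity of order $0<\alpha<1$ and fixed $d\ge3$, the least approximation ratio has order $m^{(1-\alpha)/(d-\alpha\lfloor d/2\rfloor)}$. Weaker lower bounds, still growing with $m$, hold at fixed depth for any number of indices.

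**Key words:** Channel capacity, generalized information measure, explicit bounds, convex duality, colour refinement.

## 1. INTRODUCTION

The capacity of a discrete channel is the value of a concave program, and it is often useful to replace this value by a bound written directly in the transition probabilities. Such bounds were given by Arimoto [1] and by Chiang and Boyd [6]. For invertible channel matrices there are also the expressions of Muroga [12] and Nguyen and Nguyen [13]. Ben-Tal and Teboulle [3] used duality to extend Arimoto's bound to the capacities associated with the information measure of Burbea and Rao [5], and showed that it is exact for symmetric channels. Their main example is a family $C_\alpha$, $0<\alpha\le1$, in which $C_1=C$ is the Shannon capacity.

In this paper we ask how much better any formula of this kind can be. A formula may apply arbitrary functions to the transition probabilities and may aggregate symmetrically over either alphabet, keeping at most one input index and one output index free. Its *depth* is the number of nested aggregations. The bound of [3] has depth three.

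Let $E_d(m)$ be the least worst-case additive error of a depth-$d$ upper bound on $C$, over channels with at most $m$ inputs and any finite output alphabet. For all $m,d\ge2$ we prove

$$G-\log(G+2)-4\le E_d(m)\le G+2,\qquad G=\log\Big(1+\frac{m^{1/r}}{r}\Big),\quad r=\lceil d/2\rceil. \tag{1.1}$$

Let $R_{d,\alpha}(m)$ be the corresponding least ratio for $C_\alpha$. For fixed $0<\alpha<1$ and $d\ge3$ we prove

$$R_{d,\alpha}(m)=\Theta(m^\theta),\qquad \theta=\frac{1-\alpha}{d-\alpha\lfloor d/2\rfloor}. \tag{1.2}$$

The bound of [3] has worst-case error $\log m-O(1)$ for $\alpha=1$, and ratio at least of order $m^{1-\alpha}$ for $\alpha<1$. Thus, at the same depth, the error can asymptotically be halved and the exponent can be lowered to $(1-\alpha)/(3-\alpha)$. Neither can be improved further.

The closest earlier results known to us concern graph algorithms. Kuhn, Moscibroda and Wattenhofer [9] proved locality lower bounds for covering and packing. Kapralov, Mitrović, Norouzi-Fard and Tardos [8] constructed $N$-vertex graphs with equal $t$-level degrees whose matching numbers differ by a factor $N^{\Omega(1/t)}$. We take from this work the ideas of padding degrees, peeling, and passing to covers of large girth. The iteration that saves a factor $\log\log m$ over the classical Arimoto–Blahut guarantee [1], [4] was suggested by the analogous saving for vertex cover due to Bar-Yehuda, Censor-Hillel and Schwartzman [2]. The contribution here is a construction for capacity which gives the exact leading constant in (1.1) and the exact exponent in (1.2), together with formulas that match it.

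Section 2 defines the class of formulas. In section 3 we construct channels that these formulas cannot distinguish and derive the lower bounds. The matching formulas are given in section 4. Section 5 treats formulas with any number of indices, and section 6 lists what remains open.

## 2. EXPLICIT BOUNDS AND THEIR DEPTH

Let $A=\{1,\dots,m\}$ and $B=\{1,\dots,n\}$ be the input and output alphabets. Write $Q_{kj}$ for the probability of output $k$ given input $j$, $Q_j$ for the $j$-th column of $Q$, and $\mathbf P_m$ for the set of input distributions. Logarithms are natural, $|y|$ is the sum of the entries of a nonnegative vector $y$, and zero rows of $Q$ are omitted from all sums. Put

$$\phi_\alpha(t)=\frac{t-t^\alpha}{1-\alpha}\quad(0<\alpha<1),\qquad \phi_1(t)=t\log t.$$

The generalized capacity is

$$C_\alpha=\max_{p\in\mathbf P_m}I_\alpha(p),\qquad I_\alpha(p)=\sum_jp_j\sum_k\phi_\alpha(Q_{kj})-\sum_k\phi_\alpha(q_k),\quad q=Qp. \tag{2.1}$$

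Let $\delta(x,y)=\phi_\alpha(x)-\phi_\alpha(y)-\phi_\alpha'(y)(x-y)\ge0$. For every positive vector $y$, expansion gives

$$\sum_jp_j\sum_k\delta(Q_{kj},y_k)=I_\alpha(p)+\sum_k\delta(q_k,y_k). \tag{2.2}$$

Choosing $y_k=\bar Q_k:=\frac1m\sum_jQ_{kj}$ yields the bound of [3, Theorem 4.1]:

$$C_\alpha\le U_\alpha:=\max_j\sum_k\delta(Q_{kj},\bar Q_k).$$

For $\alpha=1$ we write $D_j(y)=\sum_kQ_{kj}\log(Q_{kj}/y_k)\in(-\infty,+\infty]$, for $y\ge0$. This function is convex, nonincreasing, and continuous in the extended sense. For $y\neq0$ and $t>0$,

$$D_j(ty)=D_j(y)-\log t,\qquad D_j(y)\ge-\log|y|,\qquad C\le\log|y|+\max_jD_j(y). \tag{2.3}$$

**Definition 2.1.** *Expressions* are formed by the following rules.

1. $Q_{kj}$ is an expression of depth $0$, with free indices $j$ and $k$.
2. Any function of finitely many expressions is an expression. Its depth is the largest of their depths, and its free indices are theirs. The function may depend on $m,n,\alpha$ and may take values in any set.
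3. The multiset of values of an expression as $j$ ranges over $A$, or as $k$ ranges over $B$, is an expression. The depth increases by one, and that index is no longer free.

A *formula* is a real-valued expression without free indices.

Rules 2 and 3 give sums, maxima, medians and all other symmetric operations, each at the cost of one level. Index names can be reused. The bound $\log\sum_k\max_jQ_{kj}$ of [6] has depth two, and $U_\alpha$ has depth three. Each Arimoto–Blahut step adds two levels if normalization is postponed to the end.

We define $E_d(m)$ as the infimum of the numbers $\epsilon$ for which some formula $V$ of depth at most $d$ satisfies $C\le V\le C+\epsilon$ on all finite channels with at most $m$ inputs. Similarly, $R_{d,\alpha}(m)$ is the infimum of the numbers $R$ for which $C_\alpha\le V\le RC_\alpha$ can be achieved. Unless stated otherwise, $r=\lceil d/2\rceil$ and $s=\lfloor d/2\rfloor$.

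**Example 2.1.** Let input $1$ produce output $1$, and let the other $m-1\ge1$ inputs produce output $2$. Then $C=\log2$, whereas $U_1=\log m$, its largest possible value. For $\alpha<1$,

$$C_\alpha=\frac{2^{1-\alpha}-1}{1-\alpha},\qquad U_\alpha\ge\delta(1,1/m)\ge\frac{\alpha m^{1-\alpha}-1}{1-\alpha}.$$

**Example 2.2.** The depth-three formula

$$V=\tfrac12\log\sum_j\exp D_j(\bar Q)$$

satisfies $C\le V\le\frac12(C+\log m)$. Indeed, with $H$ denoting entropy,

$$2I_1(p)\le\sum_jp_jD_j(\bar Q)+H(p)\le2V,$$

and $2V-\log m$ is the lower bound on $C$ produced by the first Arimoto–Blahut step. This is essentially the first step of Arimoto's error estimate [1]. The next section shows that the constant $\frac12$ cannot be improved at depth three.

## 3. LOWER BOUNDS ON THE ERROR

Let $\Gamma$ be a bipartite graph on $A\cup B$ in which every input has exactly $\ell\ge2$ neighbours. For $\beta\ge0$ it defines the channel

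$$Q_{kj}=\frac{\beta+\mathbf 1[j\sim k]}{n\beta+\ell}. \tag{3.1}$$

When two graphs $\Gamma,\Gamma'$ are compared, they have the same $m,n,\ell$, and their channels $Q,Q'$ use the same $\beta$.

The colour $c_0(v)$ records whether $v$ is an input or an output. The colour $c_{t+1}(v)$ consists of $c_t(v)$ and the multiset of the colours $c_t$ of the neighbours of $v$. Two graphs are *$t$-equivalent* if each value of $c_t$ occurs equally often in both. The first lemma is a form of the familiar connection between colour refinement and two-variable logic [7].

**Lemma 3.1.** If $\Gamma,\Gamma'$ are $(d-1)$-equivalent, then every formula of depth at most $d$ has the same value on $Q$ and $Q'$.

**Proof.** We claim that an expression of depth $t\le d$ is determined, by the same rule in both graphs, by the colours $c_t$ of its free indices and, if both are free, by their adjacency. This holds for rule 1. It is preserved by rule 2, since a colour determines all earlier colours.

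Now aggregate an expression of depth $t\le d-1$ over $k$. If $j$ is not free, the result is determined by the common counts of the colours $c_t$. If $j$ is free, the result is determined by $c_t(j)$ and the multiset of pairs $(c_t(k),\mathbf 1[j\sim k])$. These are determined by $c_{t+1}(j)$ and the common colour counts. Aggregation over $j$ is symmetric. □

The following operation delays colour refinement by two steps. To form $\Gamma^+$, add $\ell-1$ new outputs. For each old output $k$, add $m-\deg k$ new inputs, each joined to $k$ and to all the new outputs. We say that these inputs are *attached* to $k$. There are $m(n-\ell)$ new inputs, so $\Gamma^+$ has at most $mn$ inputs in all, each of degree $\ell$.

**Lemma 3.2.** If $\Gamma,\Gamma'$ are $t$-equivalent, then $\Gamma^+,\Gamma'^+$ are $(t+2)$-equivalent.

**Proof.** Let $c_i$ denote colours in the old graphs, with $c_{-1}=c_0$, and let $c_i^+$ denote colours in the new graphs. For $2\le i\le t+2$, define a label $L_i(v)$ which records the kind of $v$ (old or new, input or output), together with

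- $c_{i-2}(v)$, if $v$ is old;
- $c_{i-3}(k)$, if $v$ is a new input attached to $k$.

Each label occurs equally often in the two graphs. For old vertices this is the hypothesis, and for new outputs it is clear. If $i\le3$, all $m(n-\ell)$ new inputs have one label. If $i\ge4$, the colour $c_{i-3}(k)$ determines the number $m-\deg k$ of inputs attached to $k$, so the hypothesis applies again.

It remains to show that $L_i$ determines $c_i^+$, by the same rule in both graphs. After padding, all inputs have degree $\ell$, old outputs have degree $m$, and new outputs have degree $m(n-\ell)$. Hence $c_2^+$ depends only on the kind of a vertex.

For the induction step, $L_{i+1}(v)$ determines $L_i(v)$. We check that it also determines the multiset of labels $L_i$ of the neighbours of $v$.

- If $v$ is old, $c_{i-1}(v)$ gives the colours $c_{i-2}$ of its old neighbours, and hence its old degree. An old output has in addition $m-\deg v$ new neighbours, all labelled by $c_{i-3}(v)$.
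- If $v$ is a new input attached to $k$, then $L_{i+1}(v)$ contains $c_{i-2}(k)$, which gives $L_i(k)$. The other neighbours are the new outputs.
- If $v$ is a new output, its neighbours are all the new inputs, whose label counts agree in the two graphs.

Taking $i=t+2$ proves the lemma. □

Let $1\le a\le\Delta$. We call the pair $\Gamma,\Gamma'$ *$(a,\Delta)$-separated* if both of the following hold.

- In $\Gamma$ there is a set $S$ of outputs, with $|S|\le a\ell$ and $|B\setminus S|\le\Delta\ell$, such that every input has at most one neighbour outside $S$.
- In $\Gamma'$ there are $\Delta$ inputs with pairwise disjoint neighbourhoods.

**Lemma 3.3.** For integers $d\ge2$, $\ell\ge2$ and $\Delta\ge r+1$, there is a $(d-1)$-equivalent, $(r+1,\Delta)$-separated pair with at most $\Delta^r(2\ell)^s$ inputs.

**Proof.** Start with $\Delta$ inputs and two disjoint sets of outputs $S_0,B_0$, of sizes $\ell$ and $\Delta\ell$. In $\Gamma$, join every input to all of $S_0$. In $\Gamma'$, let the neighbourhoods of the inputs partition $B_0$. The two graphs are $0$-equivalent.

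If $d$ is even, add $\ell-1$ outputs and $\Delta\ell$ inputs. Join each added input to all the added outputs and to one further output. In $\Gamma$, use each element of $B_0$ once as the further output. In $\Gamma'$, use each element of $S_0$ exactly $\Delta$ times. The degrees now agree, so the graphs are $1$-equivalent. They have $\Delta(\ell+1)\le2\Delta\ell$ inputs.

For either parity, apply Lemma 3.2 exactly $r-1$ times. The result is $(d-1)$-equivalent. There are never more than $\Delta\ell+(r+1)\ell\le2\Delta\ell$ outputs, so each application multiplies the number of inputs by at most $2\Delta\ell$. This gives the stated size. Separation holds with $S=B\setminus B_0$. □

**Lemma 3.4.** Let $\Gamma,\Gamma'$ be $(a,\Delta)$-separated.

(a) If $\beta=0$, then $C(Q')-C(Q)\ge(1-1/\ell)\log(\Delta/a)-\log2$.

(b) If $\beta=1/\Delta$ and $0<\alpha<1$, then there is a number $\gamma>0$ such that

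$$C_\alpha(Q')\ge\gamma\big((2^\alpha-1)\Delta^{1-\alpha}-1\big),\qquad C_\alpha(Q)\le\gamma\big(a^{1-\alpha}+\Delta^{1-\alpha}/\ell\big).$$

**Proof.** (a) The inputs with disjoint neighbourhoods give $C(Q')\ge\log\Delta$. For $Q$ we have $I_1(p)=H(q)-\log\ell$, and the mass $\eta$ of $q$ outside $S$ is at most $1/\ell$. Since

$$H(q)\le\log2+(1-\eta)\log(a\ell)+\eta\log(\Delta\ell),$$

we obtain $C(Q)\le\log(2a)+\ell^{-1}\log(\Delta/a)$.

(b) Put $w_k=\sum_{j\sim k}p_j$, so that $\sum_kw_k=\ell$, and let

$$g(w)=(\beta+w)^\alpha-\beta^\alpha\le\min\{w^\alpha,\Delta^{1-\alpha}w\}.$$

For either channel,

$$I_\alpha(p)=\gamma\Big(\frac1\ell\sum_kg(w_k)-g(1)\Big),\qquad \gamma=\frac{\ell}{(1-\alpha)(n\beta+\ell)^\alpha}.$$

In $\Gamma'$, the uniform distribution on the $\Delta$ distinguished inputs makes $\Delta\ell$ of the $w_k$ equal to $1/\Delta$. As $g(1/\Delta)=(2^\alpha-1)\Delta^{-\alpha}$ and $g(1)\le1$, the first inequality follows.

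In $\Gamma$, concavity gives $\sum_{k\in S}w_k^\alpha\le(a\ell)^{1-\alpha}\ell^\alpha$. Also $\sum_{k\notin S}w_k\le1$. Using the first bound on $g$ inside $S$ and the second outside $S$ gives the other inequality. □

An upper bound that takes the same value on $Q$ and $Q'$ must, on $Q$, be at least the capacity of $Q'$. The lower bounds now follow by choosing the parameters.

**Theorem 3.1.** For all $m,d\ge2$, with $G$ as in (1.1),

$$E_d(m)\ge G-\log(G+2)-4.$$

**Proof.** Put $X=m^{1/r}/r$, $\ell=\lceil G\rceil+1$ and $\Delta=\lfloor rX/(2\ell)\rfloor$. We may assume that the claimed bound is positive. Then $1+X=e^G>e^4(G+2)>50\ell$, and so

$$e^G\ge\frac{\Delta}{r+1}\ge\frac{X-2\ell}{4\ell}\ge\frac{e^G}{5\ell}>1.$$

Lemma 3.3 supplies a pair with at most $(2\Delta\ell)^r\le m$ inputs. Since $\ell\ge G$, Lemmas 3.1 and 3.4(a) give

$$E_d(m)\ge G-\log(5\ell)-1-\log2.$$

Finally, $\ell\le G+2$ and $1+\log10<4$. □

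**Theorem 3.2.** Fix $0<\alpha<1$ and $d\ge2$, and let $\theta$ be as in (1.2). There is $c=c(\alpha,d)>0$ such that $R_{d,\alpha}(m)\ge cm^\theta$ for all sufficiently large $m$.

**Proof.** Take $\Delta=\lfloor\frac14m^{1/(d-\alpha s)}\rfloor$ and $\ell=\lceil\Delta^{1-\alpha}\rceil$. For large $m$, Lemma 3.3 applies, and the number of inputs is at most

$$\Delta^r(4\Delta^{1-\alpha})^s=4^s\Delta^{d-\alpha s}\le(4\Delta)^{d-\alpha s}\le m.$$

Lemmas 3.1 and 3.4(b) give $R_{d,\alpha}(m)\ge\big((2^\alpha-1)\Delta^{1-\alpha}-1\big)/(r+2)$. □

## 4. MATCHING UPPER BOUNDS FOR $C$ AND $C_\alpha$

We begin with the Shannon capacity. Fix an integer $r\ge2$ and put $X=m^{1/r}/r$. A *phase* at level $\tau>0$ starts from a vector $y^0\ge0$ and from $x^0=(1,\dots,1)$. For $t=0,\dots,r-2$ it computes

$$\kappa_j^t=\min\{\kappa\ge0:\ D_j(y^t+\kappa Qx^t)\le-\log\tau\},\qquad x_j^{t+1}=\kappa_j^tx_j^t,\qquad y^{t+1}=y^t+Qx^{t+1}. \tag{4.1}$$

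If $y^t$ were kept equal to zero, this would be the unnormalized Arimoto–Blahut step. Here the earlier outputs are retained.

The minimum in (4.1) exists. If $x_j^t>0$, then $\kappa=\tau/x_j^t$ is admissible. If $x_j^t=0$, then an earlier multiplier of input $j$ was zero, and $\kappa=0$ is still admissible. In particular $x_j^{t+1}\le\tau$. By continuity, the constraint holds with equality whenever $\kappa_j^t>0$.

**Lemma 4.1.** Let $Z=|y^{r-1}|$.

(a) The vector $y^{r-1}$ can be obtained from $y^0$ by adding positive multiples of columns one at a time, so that $D_j(y)\ge-\log\tau$ for the current vector $y$ just after each addition of a multiple of $Q_j$.

(b) $\tau e^C\le(1+2X)Z$.

**Proof.** (a) In step $t$, add the nonzero terms $x_j^{t+1}Q_j$ in nondecreasing order of $\kappa_j^t$. Just after term $j$ is added, the current vector is at most $y^t+\kappa_j^tQx^t$. At the latter vector, $D_j=-\log\tau$.

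(b) By (2.3), $|y^0|+m\kappa_j^0\ge\tau$ for every $j$. Averaging over $j$ gives $Z\ge|y^1|\ge\tau$.

For the analysis, replace $x^0$ by $(Z/m,\dots,Z/m)$. This rescales $\kappa^0$ and changes nothing else. Also perform one further step, which defines $\kappa^{r-1}$ and $x^r$. Set

$$w=y^{r-1}+XQ(x^0+\dots+x^{r-1}),$$

so that $|w|\le(1+2X)Z$. By (2.3), it suffices to show that $D_j(w)\le-\log\tau$ for every $j$.

If some $\kappa_j^t$ is zero, this follows from $w\ge y^t$. Otherwise

$$\prod_{t=0}^{r-1}\kappa_j^t=\frac{x_j^r}{x_j^0}\le\frac{\tau m}{Z}\le m,$$

and the arithmetic–geometric mean inequality gives $\sigma:=\sum_{t=0}^{r-1}1/\kappa_j^t\ge1/X$. The convex combination of the vectors $y^t+\kappa_j^tQx^t$ with weights $1/(\sigma\kappa_j^t)$ is therefore at most $w$. Each of these vectors has $D_j\le-\log\tau$, so convexity and monotonicity of $D_j$ complete the proof. □

**Theorem 4.1.** For integers $K\ge1$ and $r\ge2$ there is a formula $V$ of depth at most $2K(r-1)+1$ such that, on every channel with $m$ inputs,

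$$C\le V\le C+\frac2{K+1}+\log\Big(1+\frac{2m^{1/r}}r\Big).$$

**Proof.** Put $\tau_1=1$ and $\tau_{i+1}=\tau_ie^{2/(i+1)}$. Run phases at levels $\tau_1,\dots,\tau_K$. The first starts from zero, and each later phase starts from the last vector of the preceding one. Let $Z_i$ be the mass of the last vector of phase $i$, with $Z_0=0$. Define

$$\zeta=\min_{1\le i\le K}Z_i/\tau_i,\qquad V=\log\zeta+\log(1+2X).$$

Each step adds two levels to the depth of $x_j^t$: one to form $Qx^t$ and $y^t$, and one to find $\kappa_j^t$. Each $Z_i$ is a single further sum over $j$ of the weights added so far. This gives the depth. Lemma 4.1(b) gives $V\ge C$.

For the other inequality, consider the continuous concave function

$$\Psi(x)=\sum_jx_j\Big(1+\sum_k\phi_1(Q_{kj})\Big)-\sum_k\phi_1\big((Qx)_k\big),\qquad x\ge0.$$

We have $\Psi(0)=0$, and $\partial_j\Psi(x)=D_j(Qx)$ when $x_j>0$. For $p\in\mathbf P_m$ and $t>0$,

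$$\Psi(tp)=t\big(1+I_1(p)-\log t\big)\le e^{I_1(p)}\le e^C.$$

Put $\tau=\tau_{K+1}$. Follow the additions of Lemma 4.1(a) through all phases, and let $x$ denote the accumulated input weights, so that the current vector is $Qx$. By concavity, an increment $\xi$ made in phase $i$ raises $\Psi(x/\tau)$ by at least $(\xi/\tau)\log(\tau/\tau_i)$. Summation by parts gives

$$\tau e^C\ge\sum_{i=1}^K(Z_i-Z_{i-1})\log\frac\tau{\tau_i}=\sum_{i=1}^K\frac{2Z_i}{i+1}\ge\zeta\sum_{i=1}^K\frac{2\tau_i}{i+1}.$$

The last sum is at least $\tau_K$. This is clear for $K=1$, and it follows by induction from $\tau_{K-1}=e^{-2/K}\tau_K\ge\frac{K-1}{K+1}\tau_K$. Hence $\log\zeta\le C+2/(K+1)$. □

**Corollary 4.1.** The inequalities (1.1) hold for all $m,d\ge2$. Consequently, as $m\to\infty$:

(a) For fixed $d\ge2$, $E_d(m)=(1+o(1))(\log m)/\lceil d/2\rceil$.

(b) For fixed $\epsilon>0$, the least $d$ with $E_d(m)\le\epsilon$ is $\Theta(\log m/\log\log m)$, with constants depending on $\epsilon$. If $\epsilon>1$, it is $(2+o(1))\log m/\log\log m$.

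**Proof.** The lower bound in (1.1) is Theorem 3.1. For the upper bound, use $V=\log m$ when $d=2$, and Theorem 4.1 with $K=1$ when $d\ge3$. Part (a) follows.

For (b), let $\Lambda=\log m/\log\log m$. If $r\le\Lambda$, then $X\ge\log\log m$, so the lower bound in (1.1) tends to infinity. If $r=\lceil(1+\eta)\Lambda\rceil$ with $\eta>0$ fixed, then $X\to0$. Apply Theorem 4.1 with a fixed $K$ such that $2/(K+1)<\epsilon$. When $\epsilon>1$ we can take $K=1$. □

We turn to $0<\alpha<1$. The symbols $\lesssim$ and $\asymp$ will hide positive constants depending only on $\alpha$. Define

$$h(x,y)=(x^{\alpha/2}-y^{\alpha/2})^2,\qquad b_k=\Big(\frac1m\sum_jQ_{kj}^{\alpha/2}\Big)^{2/\alpha},\qquad W_{kj}=(Q_{kj}-4b_k)^+,$$

$$\rho=\max_j\sum_kh(Q_{kj},b_k),\qquad F(x)=\sum_k\big[(b_k+(Wx)_k)^\alpha-b_k^\alpha\big],\qquad M=\max_{p\in\mathbf P_m}F(p).$$

The next lemma reduces the problem to the depth-three formula $\rho$ and the maximization of the monotone function $F$.

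**Lemma 4.2.** $C_\alpha\asymp\rho+M$.

**Proof.** For $c\in\{2,4\}$, $x\ge0$ and $y>0$,

$$\delta(x,y)=y^\alpha+\frac{\alpha xy^{\alpha-1}-x^\alpha}{1-\alpha}\asymp h(x,y)+(x-cy)^+y^{\alpha-1}. \tag{4.2}$$

Indeed, both sides are homogeneous of degree $\alpha$. For $y=1$, both are continuous, vanish only at $x=1$, do so to exactly second order, and grow linearly at infinity. We also use $h(x,z)\le2h(x,y)+2h(y,z)$.

Fix $p\in\mathbf P_m$ and a row $k$. Regard $x=Q_{kj}$ as a random variable, with $j$ distributed according to $p$. Write

$$b=b_k,\qquad q=\mathbb Ex,\qquad w=\mathbb E(x-4b)^+,\qquad f=(b+w)^\alpha-b^\alpha.$$

For $y=b+w$ we have $h(b,y)\le f$, and concavity gives $\alpha wy^{\alpha-1}\le f$. Thus (4.2) with $c=4$ yields

$$\mathbb E\,\delta(x,y)\lesssim\mathbb E\,h(x,b)+f.$$

Summing over $k$ and using (2.2), we obtain $C_\alpha\lesssim\rho+M$.

Conversely, $I_\alpha(p)=\sum_k\mathbb E\,\delta(x,q)$, where rows with $q=0$ contribute zero. Taking $p$ uniform on two inputs $i,j$ and using (4.2) gives $\sum_kh(Q_{kj},Q_{ki})\lesssim C_\alpha$. By convexity of the square, $h(Q_{kj},b_k)\le\frac1m\sum_ih(Q_{kj},Q_{ki})$. Hence $\rho\lesssim C_\alpha$.

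Now let $p$ be arbitrary. If $q\ge2b$, then

$$f\le q^\alpha\lesssim h(q,b)\lesssim\mathbb E\,\delta(x,q)+\mathbb E\,h(x,b).$$

If $0<q<2b$, then (4.2) with $c=2$ gives

$$f\le wb^{\alpha-1}\lesssim\mathbb E(x-2q)^+q^{\alpha-1}\lesssim\mathbb E\,\delta(x,q).$$

If $q=0$, then $f=0$. Summing over $k$ gives $M\lesssim C_\alpha+\rho\lesssim C_\alpha$. □

**Theorem 4.2.** For $0<\alpha<1$ and $d\ge3$ there is a formula $V$ of depth at most $d$ such that, on every channel with $m$ inputs,

$$C_\alpha\le V\le c_\alpha\,d\,m^\theta C_\alpha,$$

where $c_\alpha$ depends only on $\alpha$. Together with Theorem 3.2, this proves (1.2).

**Proof.** On the nonnegative orthant, $F$ is concave, nondecreasing and subadditive, with $F(0)=0$. Its derivatives

$$\partial_jF(x)=\alpha\sum_kW_{kj}(b_k+(Wx)_k)^{\alpha-1}$$

are nonincreasing in $x$, and $\nabla F(\gamma u)\le\gamma^{\alpha-1}\nabla F(u)$ for $0<\gamma\le1$. For such $\gamma$ and $u\ge0$ it follows that

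$$\langle\nabla F(x),u\rangle\le\gamma^{\alpha-1}F(u)\quad\text{if }x\ge\gamma u,\qquad\qquad F(\gamma u)\le\gamma^\alpha F(u). \tag{4.3}$$

The first inequality uses $\langle\nabla F(u),u\rangle\le F(u)$. The second follows by integrating the gradient inequality along a ray.

Put $\Delta=m^{1/(d-\alpha s)}$, $\lambda=\Delta^{1-\alpha}=m^\theta$ and $N=\lambda\Delta$. Then $m=N^s$ for even $d$, and $m=N^s\Delta$ for odd $d$. For a parameter $\mu>0$, set $A_0=A$ and, for $0\le i<s$,

$$p^i=\frac{N^i}m\mathbf 1_{A_i},\qquad A_{i+1}=\{j\in A_i:\ \partial_jF(\lambda p^i)>\lambda\mu\}.$$

Let $e_j$ denote the unit vectors. Call $\mu$ *accepted* if

- $F(e_j)\le\mu$ for all $j$;
- $F(p^i)\le\mu$ for all $i<s$;
- $|A_s|\le\Delta$, in case $d$ is odd.

Let $\mu^*$ be the infimum of the accepted values. We show that $\mu^*\le M\le d\lambda\mu^*$.

*Every positive $\mu\ge M$ is accepted.* Suppose $A_{i+1}$ is nonempty. Let $u$ be uniform on it, and put $\gamma=\min\{1,\lambda N^i|A_{i+1}|/m\}$. Then $\lambda p^i\ge\gamma u$, so (4.3) gives

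$$\lambda\mu<\langle\nabla F(\lambda p^i),u\rangle\le\gamma^{\alpha-1}\mu.$$

Hence $\gamma<1/\Delta\le1$, which means $|A_{i+1}|<m/N^{i+1}$. Thus every $p^i$ has mass at most one, and $|A_s|\le\Delta$ for odd $d$. All three conditions follow.

*If $\mu$ is accepted, then $M\le d\lambda\mu$.* Split $p\in\mathbf P_m$ into its restrictions to the sets $A_i\setminus A_{i+1}$ and to $A_s$. The restriction $u$ to $A_i\setminus A_{i+1}$ satisfies

$$F(u)\le F(\lambda p^i+u)\le F(\lambda p^i)+\langle\nabla F(\lambda p^i),u\rangle\le2\lambda\mu.$$

If $d$ is odd, (4.3) shows that the restriction to $A_s$ contributes at most $\mu\sum_{j\in A_s}p_j^\alpha\le\mu\Delta^{1-\alpha}=\lambda\mu$. If $d$ is even, then $\lambda p^{s-1}\ge e_j/\Delta$ for $j\in A_{s-1}$. By (4.3), $\partial_jF(\lambda p^{s-1})\le\lambda\mu$, so $A_s$ is empty. In both cases subadditivity gives $F(p)\le d\lambda\mu$.

By Lemma 4.2, a suitable constant multiple of $\rho+d\lambda\mu^*$ has the required accuracy.

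It remains to count the depth, treating quantities that depend on $\mu$ as function-valued expressions. The numbers $b_k$ and $(Wp^0)_k$ are symmetric functions of row $k$, so they have depth one, as does $W_{kj}$. By induction, membership in $A_i$ has depth at most $2i$, the number $(Wp^i)_k$ has depth at most $2i+1$, and $F(p^i)$ has depth at most $2i+2$. The three tests therefore have depths at most $3$, $2s$ and $2s+1$, and the last is used only for odd $d$. Since $\rho$ has depth three, the formula has depth at most $d$. □

## 5. FORMULAS WITH ANY NUMBER OF INDICES

A *general formula* is defined as in Definition 2.1, except that any number of input and output indices may be used, and Kronecker deltas are expressions of depth zero. This admits, for example, $\sum_{i,j,k}\sqrt{Q_{ki}Q_{kj}}$ and traces of fixed powers of $QQ^{\mathsf T}$. Following the plan of [8], we extend the lower bounds by passing to covers without short cycles.

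**Theorem 5.1.** Fix $d\ge1$ and $0<\alpha<1$, and put $\omega=9^{-d}/100$. If $E_d$ and $R_{d,\alpha}$ are defined using general formulas, then for all sufficiently large $m$,

$$E_d(m)\ge\omega\log m,\qquad R_{d,\alpha}(m)\ge m^{(1-\alpha)\omega}.$$

**Proof.** Put $T=3^d$ and $\Delta=\lfloor\frac12m^{1/(40T^2)}\rfloor$. Apply Lemma 3.3 with $T+1$ in place of $d$ and with $\ell=\Delta$. We obtain a $T$-equivalent, $(a,\Delta)$-separated pair with $a\le T$. Each graph has at most $(2\Delta)^{T+1}$ inputs and has $J\le(2\Delta)^{T+2}$ edges, which we number $1,\dots,J$.

We construct covers by the method of Margulis [11]. By Sanov's theorem [14], the matrix $Y=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and its transpose freely generate a free group. Hence so do the matrices

$$g_i=Y^iY^{\mathsf T}Y^{-i}=\begin{pmatrix}1+4i&-8i^2\\2&1-4i\end{pmatrix},\qquad 1\le i\le J.$$

The absolute row sums of $g_i^{\pm1}$ are at most $13J^2$. Thus no nonempty reduced word of length at most $2T+1$ equals the identity modulo $P=(13J^2)^{2T+1}+2$.

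Let $\mathcal G=SL_2(\mathbb Z/P\mathbb Z)$, of order $\nu\le P^4$. In each graph replace every vertex $v$ by the vertices $(v,g)$, $g\in\mathcal G$. If edge $i$ joins input $j$ to output $k$, join $(j,g)$ to $(k,gg_i)$. A cycle in this cover projects to a non-backtracking closed walk, and so gives a reduced word equal to the identity. The covers therefore have no cycles of length at most $2T+1$. They are $(a\nu,\Delta\nu)$-separated, and their number of inputs is at most

$$(2\Delta)^{T+1}P^4\le(2\Delta)^{40T^2}\le m.$$

Each vertex of a cover has the same colours as its projection, so the covers are $T$-equivalent. Their balls of radius $T$ are trees, each determined by the colour $c_T$ of its centre. Consequently, for every radius at most $T$, the covers contain equally many rooted balls of each isomorphism type. Here isomorphisms preserve the distinction between inputs and outputs.

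We now use the standard Hanf locality argument [10, Chapter 4]. Let $T_t=(3^t-1)/2$, so that $T_{t+1}=3T_t+1$. We claim that an expression of depth $t\le d$ depends only on the isomorphism type of the $T_t$-neighbourhood of its tuple of free indices, whichever cover contains the tuple.

Only aggregation needs proof. Suppose that tuples $\bar v,\bar v'$ have isomorphic $T_{t+1}$-neighbourhoods. The isomorphism matches the vertices within distance $2T_t+1$ of the two tuples and preserves the types of their $T_t$-balls. The remaining vertices can therefore also be matched by type. Their $T_t$-balls neither meet nor are adjacent to the $T_t$-neighbourhood of the tuple. We obtain a bijection $w\mapsto w'$ for which $(\bar v,w)$ and $(\bar v',w')$ always have isomorphic $T_t$-neighbourhoods. The aggregated multisets are then equal, which proves the claim.

Taking the empty tuple, we see that every general formula of depth at most $d$ agrees on the channels of the two covers. By Lemma 3.4, applied with $(a\nu,\Delta\nu)$ and $\ell=\Delta$,

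$$E_d(m)\ge\tfrac12\log(\Delta/T)-\log2,\qquad R_{d,\alpha}(m)\ge\frac{(2^\alpha-1)\Delta^{1-\alpha}-1}{T+1}.$$

These imply the theorem for large $m$. □

## 6. CONCLUSIONS AND EXTENSIONS

The explicit formula of [3] for symmetric channels has no counterpart of bounded depth for arbitrary channels. This remains true if one accepts a constant additive error for $C$, or a constant ratio for $C_\alpha$ with $0<\alpha<1$. For two-index formulas of any fixed depth $d\ge3$, the leading constant of the best error and the exponent of the best ratio have been determined.

Some questions remain. The two sides of (1.1) differ by $\log(G+2)+6$, and Corollary 4.1 does not give the best dependence on a small accuracy $\epsilon$. For general formulas, the coefficient of $\log m$ has been located only between $9^{-d}/100$ and $1/\lceil d/2\rceil$. Finally, the lower bounds do not cover procedures that use the labels of the letters, or that take matrix inversion as a primitive operation, as in [12] and [13].
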